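# The Exact Tour Length in the Dynamic Stochastic Traveling Salesman Problem with Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dynamic Stochastic Traveling Salesman Problem (DSTSP), a control system must visit $n$ independent random targets as quickly as possible. For systems with drift, the growth rate $n^{1-1/\gamma}$ is known in wide generality, but the dependence on the target density is not. We prove that the normalized tour time converges almost surely, and we identify the limit. The result covers controllable control-affine systems that cannot stop near the targets and whose vector fields there have constant rank and span the tangent space together with their first brackets. Targets are full configurations, drawn from a continuous, compactly supported density. Examples are the Dubins car with prescribed headings, the double integrator with prescribed nonzero velocities, and a vessel in a strong current. The limit is the value of a convex optimization problem over divergence-free flows. For single-input systems in dimensions two and three, this problem is explicit up to one universal constant, which equals $\sqrt2$ in dimension two.

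## I. Introduction and Motivation

### A. Introduction, motivation, and previous work

Beardwood, Halton and Hammersley [2] proved that the shortest Euclidean tour through $n$ samples from a density $f$ on $\mathbb R^d$ has length asymptotic to a constant times $n^{1-1/d}\int f^{1-1/d}$. For vehicles with dynamic constraints much less is known. Savla, Frazzoli and Bullo found the growth rate for the Dubins car and the double integrator [3]. Itani [4] and Adler and Karaman [5] showed that a broad class of systems has growth rate $n^{1-1/\gamma}$, where the set reachable in time $\varepsilon$ has volume of order $\varepsilon^\gamma$.

Adler, Gal and Karaman [1] wrote this volume as $g\varepsilon^\gamma$ and called $g$ the *agility function*. For symmetric systems they showed that the tour time is within constant factors of
$$n^{1-1/\gamma}\int f^{1-1/\gamma}g^{-1/\gamma}, \tag{1}$$
and they asked whether an exact limit exists. For systems with drift they proved only the lower bound, and remarked that the dependence on $f$ has no description of the same kind.

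The difficulty is that drift makes the problem nonlocal. A vehicle that cannot stop must pass through each region many times, and each pass commits it to a journey elsewhere. The usual method of solving small cells separately and joining the tours therefore fails.

The closest exact result we know concerns disk scheduling, where the system is a rotating cylinder with a head of bounded speed. Andrews, Bender and Zhang [6] reduced that problem to a chain decomposition. Bachmat [7] found its limit from results on increasing subsequences [8].

### B. Contribution

We prove an exact limit law for the class of systems with drift described in the abstract. The limit is the least mass of a divergence-free flow that is dense enough, at each point, to collect the targets there. For single-input systems in dimensions two and three, the integrand of (1) turns out to be exactly the obstacle in this minimization.

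Targets must specify the whole configuration. For a vessel in a current this means only a position. For the Dubins car it means a position and a heading, so the Dubins problem with free headings is not covered.

Several ideas are borrowed. We relax the tour to an assignment and then join its cycles, as in [9]. The duality between flows and potentials is familiar in optimal control [10]. A similar continuum limit describes maximal flows in first passage percolation [11]. Lemma 6 adapts the counting argument for greedy lattice animals [12].

### C. Paper organization

Section II gives the definitions, Section III the results, and Section IV the assumptions and their first consequences. Sections V and VI prove lower and upper bounds for the assignment relaxation. Section VII shows that the bounds agree and recovers a single tour. Section VIII treats single-input systems.

## II. Preliminaries and Problem Definition

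### A. The dynamic system

The configuration space is $\mathcal Q=\mathbb R^{N_1}\times\mathbb T^{N_2}$, of dimension $N\ge2$, and it is also the workspace. The system is
$$\dot q=h_u(q):=h_0(q)+\sum_{i=1}^m u_ih_i(q),\qquad u\in U.$$
The fields $h_i$ are smooth with bounded first derivatives. The set $U$ is compact and convex, with $0$ in its interior.

The targets $X_1,X_2,\dots$ are iid with a continuous, compactly supported density $f$. We write $\mathrm{TSP}_n$ for the least duration of a trajectory through $X_1,\dots,X_n$. As in [1], an event holds *with very high probability* (wvhp) if it fails with probability at most $c_1e^{-c_2n^{c_3}}$ for some $c_1,c_2,c_3>0$.

A *leg* is a trajectory of positive duration $T$. Its *load* is $\int_0^T(1,u(t))\,dt$. Loads lie in the cone
$$\mathcal C=\{t(1,u):t\ge0,\ u\in U\}\subset\mathbb R^{m+1},$$
whose coordinates are numbered $0,\dots,m$. The dual cone is $\mathcal C^*$. For $s\in\mathcal C^*$, the *$s$-cost* of a leg is the scalar product of $s$ with its load. For $e_0=(1,0,\dots,0)$ this is the duration.

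### B. Distances and tangent systems

Let $\Omega$ be a bounded open neighborhood of $\operatorname{supp}f$. Near $\overline\Omega$, the space $D_q=\operatorname{span}\{h_0(q),\dots,h_m(q)\}$ will have constant dimension $k$, and first brackets will supply the other directions (Assumption 2). Put
$$\gamma=k+2(N-k),\qquad \alpha=1-1/\gamma .$$

Let $\Pi_q$ be the orthogonal projection onto $D_q$, and let $\Delta_{q,r}=r\Pi_q+r^2\Pi_q^\perp$. The *chart $(q,r)$* is the map $z\mapsto q+\Delta_{q,r}z$, with time measured in units of $r$. Its Jacobian is $r^\gamma$. In this chart the fields become $h_i^{q,r}(z)=r\Delta_{q,r}^{-1}h_i(q+\Delta_{q,r}z)$. They are smooth in $(q,r,z)$ up to $r=0$, where they equal
$$\hat h_i(z)=h_i(q)+\Pi_q^\perp Dh_i(q)\Pi_qz .$$

These fields, with controls in $U$, form the *tangent system* at $q$. They are left-invariant for the group law $z\cdot z'=z+z'+b(\Pi_qz,\Pi_qz')$, where $b$ is the bilinear map with $b(v,h_i(q))=\Pi_q^\perp Dh_i(q)v$. Lebesgue measure is a two-sided Haar measure, and the dilations $\Delta_{q,r}$ are automorphisms.

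Unless stated otherwise, distances refer to the sub-Riemannian metric generated by $h_0,\dots,h_m$. We write $B(q,r)$ for its balls and $A^{[r]}$ for the $r$-neighborhood of $A$. A leg of duration $T$ has length $O(T)$.

We use the following standard fact [13]. As $(p,r)\to(q,0)$, the metric divided by $r$, read in the chart $(p,r)$, converges locally uniformly to the metric of the tangent system at $q$. Consequently
$$\operatorname{Vol}B(p,r)=(1+o(1))\,v(p)\,r^\gamma \tag{2}$$
uniformly near $\overline\Omega$, with $v$ continuous and positive. In particular, the Lebesgue density theorem holds for these balls.

### C. The local cost of visiting targets

**Definition 1.** A *cover* at $q$ consists of a unit-intensity Poisson process on $\mathbb R^N$, a random bijection $x\mapsto x^+$ of its points, and a leg of the tangent system from each $x$ to $x^+$. The joint law must be invariant under left translations, and the legs must have finite mean duration. The *load* $w\in\mathcal C$ of the cover is the expected total load of the legs that start in a set of unit volume. Define
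$$\sigma_q(s)=\inf\{\langle s,w\rangle: w\text{ is the load of a cover at }q\},\qquad s\in\mathcal C^* .$$

The function $\sigma_q$ is concave and homogeneous of degree one. We will show that it is finite, lower semicontinuous in $q$, and zero on $\partial\mathcal C^*$. Since the Poisson process is ergodic, the ergodic decomposition lets us restrict the infimum to ergodic covers. By dilation, at intensity $\lambda$ the infimum per unit volume is $\lambda^\alpha\sigma_q(s)$.

### D. Flows and potentials

**Definition 2.** A *flow* is a finite, compactly supported, $\mathcal C$-valued measure $\mu=(\mu_0,\dots,\mu_m)$ on $\mathcal Q$ with $\operatorname{div}\sum_i\mu_ih_i=0$ in the sense of distributions. It *serves* $f$ if, as measures on $\Omega$,
$$\langle s,\mu\rangle\ge f(q)^\alpha\sigma_q(s)\,dq\qquad\text{for all }s\in\mathcal C^* .$$

**Definition 3.** A *potential* is a bounded Borel function $\varphi$ such that $\varphi(q')\le\varphi(q)+T$ whenever a leg of duration $T$ leads from $q$ to $q'$. Its *slack* is the distribution
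$$S\varphi=(1-h_0\varphi,\,-h_1\varphi,\,\dots,\,-h_m\varphi).$$

A potential satisfies $h_u\varphi\le1$ for every $u\in U$, so $S\varphi$ is a $\mathcal C^*$-valued Radon measure. Let $\nu$ be the measure $2-h_0\varphi$. It dominates Lebesgue measure. Because $0$ is interior to $U$, we have $S\varphi=s_\varphi\nu$ with $s_\varphi$ bounded by a constant depending only on $U$. Define
$$\mathcal D_f(\varphi)=\int_\Omega f(q)^\alpha\,\sigma_q(s_\varphi(q))\,d\nu(q).$$
We write $\varphi^*$ and $\varphi_*$ for the upper and lower semicontinuous envelopes, and $\omega_\varphi=\varphi^*-\varphi_*$.

## III. Main Results

### A. The limit law

**Theorem 1.** *Suppose that near the support of $f$ the system cannot stop, has constant rank and step at most two, and is controllable in bounded time (Assumptions 1–3). Then*
$$\Lambda(f):=\min\{\mu_0(\mathcal Q):\mu\text{ is a flow serving }f\}=\max_{\varphi}\mathcal D_f(\varphi)$$
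*is finite and positive. For every $\delta>0$,*
$$\left|\frac{\mathrm{TSP}_n}{n^{1-1/\gamma}}-\Lambda(f)\right|\le\delta\qquad\text{wvhp}.$$
*In particular, the convergence holds almost surely and in mean.*

### B. Single-input systems

Let $g(q)=\lim_{\varepsilon\to0}\varepsilon^{-\gamma}\operatorname{Vol}R_\varepsilon(q)$ be the agility function of [1], where $R_\varepsilon(q)$ is the set reachable from $q$ within time $\varepsilon$.

**Theorem 2.** *Let $m=1$ and $U=[-1,1]$, and let Assumption 3 hold. Suppose that on $\overline\Omega$ one of the following holds:*

- *$N=2$ and $h_0,h_1$ are independent, so that $\gamma=2$;*
- *$N=3$ and $h_0,h_1,[h_0,h_1]$ are independent, so that $\gamma=4$.*

*Then there is a constant $\beta_N\in(0,\infty)$, depending only on $N$, such that*
$$\Lambda(f)=\beta_N\min\Big\{\rho(\mathcal Q):\ \operatorname{div}\big(\rho\,(h_0+uh_1)\big)=0,\quad \sqrt{1-u^2}\,\rho\ge f^{1-1/\gamma}g^{-1/\gamma}\,dq\Big\}.$$
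*The minimum is over compactly supported measures $\rho\ge0$ and Borel feedback controls $u:\mathcal Q\to[-1,1]$. Moreover $\beta_2=\sqrt2$.*

Under these hypotheses, $\Lambda(f)\ge\beta_N\int f^{1-1/\gamma}g^{-1/\gamma}$. Equality holds exactly when the measure $f^{1-1/\gamma}g^{-1/\gamma}dq$ is invariant under the drift. For the Dubins car this never happens, since no compactly supported density is invariant under straight-line motion.

## IV. Assumptions

### A. Assumptions about the dynamics

**Assumption 1.** For $q\in\overline\Omega$ and $u\in U$, we have $h_u(q)\ne0$.

**Assumption 2.** Near $\overline\Omega$, the dimension of $D_q$ is constant, and the fields $h_i$ and $[h_i,h_j]$, for $0\le i,j\le m$, span $\mathbb R^N$.

**Assumption 3.** There is a constant $C_0$ such that any two points of $\Omega$, equal or not, are joined by a leg of duration at most $C_0$. The leg may leave $\Omega$.

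These assumptions hold in the following cases:

- the Dubins car, with $\gamma=4$;
- the double integrator $\ddot x=u$ in $\mathbb R^d$, with target velocities bounded away from zero and $\gamma=3d-1$;
- the vessel $\dot q=W(q)+u$, $|u|\le1$, when $|W|>1$ on $\overline\Omega$ and Assumption 3 holds, with $\gamma=N$.

By Assumption 1 and convexity, near each point of $\overline\Omega$ some linear function increases at a positive rate along every trajectory. Hence every closed trajectory that meets $\overline\Omega$ has duration at least some $c_0>0$.

### B. Robust legs

Call a leg of a tangent system, of duration $T$, *robust* if the following holds for each $T'>T$. There are neighborhoods $V,V'$ of its endpoints such that every system close enough to the tangent system in $C^1_{\rm loc}$ steers each point of $V$ to each point of $V'$ in time less than $T'$. By continuous dependence, a concatenation of legs is robust as soon as one of them is.

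**Lemma 1.** *In a tangent system, let $\mathcal R$ be the set of endpoints of legs from $0$.*

1. *There is a nonempty, open, dilation-invariant set $I$ such that each $z\in I$ is reached from $0$ by a robust leg of duration $O(\operatorname{dist}(0,z))$.*
2. *For almost every $z$, the infimum of the durations of legs from $0$ to $z$ is unchanged if only robust legs are allowed.*
3. *A leg from $0$ whose control takes values in the interior of $U$ ends in the interior of $\mathcal R$.*

*Proof.* (1) By Krener's theorem [14], a bracket-generating family of fields has a concatenation of $N$ flows, with positive times, whose endpoint map has full rank in those times. By the inverse function theorem, the endpoints of the resulting robust legs contain a small ball whose closure avoids $0$. Let $I$ be the union of its dilates.

(2) Fix rationals $t<t'$, and let $A$ be the compact set reachable within time $t$. For small $\delta$, the open set $A'=A\cdot(I\cap B(0,\delta))$ is reached by robust legs in time less than $t'$. It has positive lower density at every point of $A$. So $A\setminus A'$ is null.

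(3) First take a constant control $u$ in the interior of $U$. The vector $v=h_u(q)$ is interior, within $D_q$, to the cone generated by the available velocities. Any horizontal path with velocity uniformly close to $v$ is therefore a leg after a change of time.

Choose pairs of smooth functions $p_j,q_j$, supported in disjoint subintervals of $(0,1)$ for different $j$, with $\int p_j=\int q_j=0$ and $\int p_jq_j'=1$. For vectors $v',a_j,b_j\in D_q$, the horizontal lift of
$$t\mapsto tv'+\sum_j\big(a_jp_j(t)+b_jq_j(t)\big)$$
ends at $\exp(v'+\sum_j[a_j,b_j])$. As $v'$ varies near $v$ and $a_j,b_j$ vary near $0$, these points fill a neighborhood of $\exp v$.

For a general control, take a Lebesgue point $t$. The increment over $[t,t+r]$, dilated by $1/r$, tends to $\exp h_{u(t)}(q)$. So for small $r$ this increment is interior to $\mathcal R$. Since $\mathcal R$ is a semigroup, so is the endpoint of the whole leg. ∎

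### C. Oscillation of potentials

**Lemma 2.** *For every potential, all $q$ near $\overline\Omega$ and all small $r$,*
$$\operatorname{osc}_{B(q,r)}\varphi\le Cr^{1-\gamma}\nu(B(q,Cr)),\qquad \nu(B(q,r))\le Cr^{\gamma-1}\big(r+\operatorname{osc}_{B(q,Cr)}\varphi\big).$$
*The constants are uniform over $C^\infty_{\rm loc}$-compact families of systems satisfying Assumption 2 with the same $k$.*

*Proof.* By Lemma 1, $\exp\hat h_0$ is interior to $\mathcal R$. It therefore lies in $I\cdot\mathcal R$ and is reached by a robust leg. By compactness, for small $t$, each point of $B(p,ct)$ can be steered to each point of $B(e^{th_0}p,ct)$ within time $Ct$. Take $t=2r/c$. For $p\in B(q,r)$ we get
$$\operatorname{osc}_{B(q,r)}\varphi\le\varphi(e^{-th_0}p)-\varphi(e^{th_0}p)+2Ct .$$
Average over $p$ with a smooth probability density bounded by $Cr^{-\gamma}$. Writing the difference as the integral of $-h_0\varphi$ along the flow gives the first inequality.

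For the second, take a fixed cutoff $\chi$ in the chart $(q,r)$. Then $|\operatorname{div}(\chi h_0)|\le C/r$, and
$$\int\chi\,d\nu=2\int\chi+\int(\varphi-\varphi(q))\operatorname{div}(\chi h_0).\qquad∎$$

## V. The DSTSP Lower Bound

Let $d(x,y)$ be the least duration of a leg from $x$ to $y$. The *assignment relaxation* is
$$\mathrm{AP}_n=\min_\pi\sum_id(X_i,X_{\pi(i)}),$$
where $\pi$ ranges over all permutations. Closing up a tour shows that $\mathrm{AP}_n\le\mathrm{TSP}_n+C_0$.

Choose an optimal assignment and optimal legs. Let $\mu^n(A)$ be $n^{-\alpha}$ times the total load that these legs accumulate while in $A$. The legs form cycles and stay in a fixed compact set, so $\mu^n$ is a flow. Its mass is $\mu^n_0(\mathcal Q)=n^{-\alpha}\mathrm{AP}_n$.

In this section and the next we specify countably many events, each holding wvhp. A sequence of target sets whose sizes $n$ tend to infinity is *typical* if each of these events holds for all its large members. Put $\varepsilon=n^{-1/\gamma}$, so that $n^\alpha=n\varepsilon$.

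### A. Finite approximations of the local cost

Fix $s$ in the interior of $\mathcal C^*$. Then $s$-cost and duration are comparable. For a finite set $P$, choose legs between its points so that each point has at most one outgoing and one incoming leg. Charge the total $s$-cost, plus $\sqrt L$ for each point with no outgoing leg. Let $M_L(P)$ be the least charge.

Controls on bounded intervals are weak-* compact. Hence $M_L(P)$ is lower semicontinuous in the points and in the vector fields.

Let $\hat B_L$ be the ball of radius $L$ about $0$ in the tangent system at $q$. For a Poisson process $\mathcal P_\lambda$ of intensity $\lambda$, put
$$E_L(q,\lambda)=\frac{\mathbb E\,M_L(\mathcal P_\lambda\cap\hat B_L)}{\operatorname{Vol}\hat B_L}.$$

**Lemma 3.** *For $\lambda>0$, we have $\liminf_{L\to\infty}E_L(q,\lambda)\ge\lambda^\alpha\sigma_q(s)$.*

*Proof.* Pass to a subsequence on which $E_L$ has a finite limit. Translate an optimal configuration on the left by the inverse of a uniform point of $\hat B_L$.

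The mean duration per point, of both outgoing and incoming legs, is bounded. So the marked point processes are tight, and no legs are lost in a weak limit. The proportion of points lacking an outgoing or incoming leg is $O(L^{-1/2})$. The balls $\hat B_L$ are asymptotically invariant under each fixed translation.

A weak limit is therefore a cover of intensity $\lambda$. By Fatou's lemma, its $s$-cost per unit volume is at most $\lim E_L$. ∎

### B. Limits of assignments serve the density

**Proposition 4.** *For interior $s$, the function $q\mapsto\sigma_q(s)$ is lower semicontinuous. Along a typical sequence, every weak limit $\mu$ of $\mu^n$ serves $f$.*

*Proof.* Fix $L$ and a nonnegative $\zeta\in C_c(\Omega)$, and put $\ell=L\varepsilon$. Let $M^p$ be the value of $M_L$ for the targets in $B(p,\ell)$, computed in the chart $(p,\varepsilon)$. Set
$$Y_n=\int\zeta(p)\,\frac{M^p}{n\operatorname{Vol}B(p,\ell)}\,dp .$$

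In this chart the targets converge to a Poisson process of intensity $f(p)$. Lower semicontinuity and Fatou's lemma give
$$\liminf_n\mathbb EY_n\ge\int\zeta(p)E_L(p,f(p))\,dp .$$
Changing one target changes $Y_n$ by $O_L(1/n)$. By the bounded differences inequality, $Y_n\ge\mathbb EY_n-1/j$ wvhp for each integer $j$. We list these events for integers $j,L$, rational interior $s$, and a countable dense family of functions $\zeta$.

To bound $M^p$ from above, keep the legs of the assignment that last at most $\ell$ and have both ends in $B(p,\ell)$. Consider a leg of duration $T$ from a target $x$. By (2), the proportion of centers $p\in B(x,\ell)$ that discard it is at most $C\min(T,\ell)/\ell+o(1)$. Each discarded leg is charged $\varepsilon\sqrt L$ in the original time units. Hence
$$Y_n\le(1+CL^{-1/2})\int\zeta\,d\langle s,\mu^n\rangle+o(1).$$

Let $n\to\infty$ and then $L\to\infty$, using Lemma 3 and Fatou's lemma. This gives the inequality of Definition 2 for rational interior $s$. Any $s\in\mathcal C^*$ is a limit of such vectors $s'$ with $s'-s\in\mathcal C^*$, and then $\sigma_q(s')\ge\sigma_q(s)$. So $\mu$ serves $f$.

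Cutting a cover at $p$ in the same way gives $E_L(p,1)\le(1+CL^{-1/2})\sigma_p(s)$, with $C$ independent of $p$. The left side is lower semicontinuous in $p$. Let $p\to q$ and then apply Lemma 3 to obtain the first assertion. ∎

## VI. The DSTSP Upper Bound

### A. Prices

**Lemma 5.** *For any finite set $P$ and any $H>0$, there is a potential $\varphi$ with values in $[0,H]$ such that*
$$\min_\pi\sum_{x\in P}\min\{d(x,\pi(x)),H\}\le\sum_{x\in P}\omega_\varphi(x).$$

*Proof.* By linear programming duality, the left side equals $\sum_x(a_x-b_x)$ for some numbers satisfying $a_y-b_x\le\min\{d(x,y),H\}$. Normalize so that $\min b_x=0$, and put
$$\varphi(q)=\min_x\big(b_x+\min\{d(x,q),H\}\big).$$
The triangle inequality shows that $\varphi$ is a potential. We have $\varphi(x)\ge a_x$. Short legs from $x$ show that $\varphi_*(x)\le b_x$. ∎

Apply the lemma to the targets with $H=C_0$. Call the potential $\varphi_n$ and its measure $\nu_n$, and put
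$$\kappa_n=n^{-\alpha}\sum_i\omega_{\varphi_n}(X_i)\,\delta_{X_i}.$$
Then $n^{-\alpha}\mathrm{AP}_n\le\kappa_n(\mathcal Q)$. Since $\varphi_n$ depends on the targets, we need bounds that hold for all potentials at once.

### B. A uniform bound

**Lemma 6.** *Fix $H$ and $M$. Let $Z$ be a maximal $r$-separated subset of $\overline\Omega$, with $r$ small. Let $W_z\ge0$, for $z\in Z$, be random variables such that, for some $t>0$,*
$$\mathbb E\exp\Big(t\sum_{z\in Z'}W_z\Big)\le e^{|Z'|}\qquad\text{for all }Z'\subset Z.$$
*With probability at least $1-e^{-cr^{-\gamma/4}}$, all potentials with values in $[0,H]$, all sets $A$ and all $R\ge r$ satisfy*
$$r^{\gamma-1}\sum_{z\in Z\cap A}W_z\big(r+\operatorname{osc}_{B(z,Mr)}\varphi\big)\le\frac Ct\Big(\nu(A^{[CR]})+\frac rR\,\nu(A^{[Cr^{1/4}]})+r^{1/2}\Big).$$

*Proof.* Let $Z_0=Z$, and let $Z_j$ be a maximal $2^jr$-separated subset of $Z_{j-1}$. Stop when $2^jr\asymp r^{1/4}$. Join each vertex at level $j-1$ to a nearest vertex at level $j$. By (2), this gives a forest of bounded degree with $p_0\asymp r^{-\gamma/4}$ roots.

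Consider the vertex sets $F$ that contain all the roots and are closed under taking parents. At most $C^p$ of them have size $p$. By Markov's inequality and a union bound, with probability at least $1-e^{-p_0}$ they all satisfy
$$\sum_{z\in F\cap Z_0}W_z\le C|F|/t. \tag{3}$$

For $y\in[0,H]$, let $F_y$ be the smallest such set containing every $z\in Z\cap A$ for which $y$ lies between the infimum and supremum of $\varphi$ on $B(z,Mr)$. If a non-root vertex $z'$ at level $j$ belongs to $F_y$, then $y$ also lies between the extremes of $\varphi$ on $B(z',(M+2)2^jr)$. By Lemma 2 and the bounded overlap of these balls,
$$\int_0^H|F_y|\,dy\le Hp_0+C\sum_j(2^jr)^{1-\gamma}\,\nu(A^{[C2^jr]}).$$

Integrate (3) over $y$, multiply by $r^{\gamma-1}$, and split the sum at $2^jr=R$. Since $\gamma\ge2$, this bounds the oscillation terms. For the terms $rW_z$, apply (3) to the smallest $F$ containing $Z\cap A$, and use that $\nu$ dominates Lebesgue measure. ∎

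Take $r=\varepsilon$, and let $W_z$ count the targets whose nearest point of $Z$ is $z$. The hypothesis holds for a small constant $t$. So wvhp, for all Borel $A$ and all $R\ge\varepsilon$,
$$\kappa_n(A)\le C\nu_n(A^{[CR]})+C\frac\varepsilon R\,\nu_n(A^{[C\varepsilon^{1/4}]})+C\varepsilon^{1/2}. \tag{4}$$
We list this event. Together with Lemma 2, it gives $\mathrm{AP}_n=O(n^\alpha)$.

**Lemma 7.** *The function $\sigma_q$ is finite on $\mathcal C^*$ and vanishes on $\partial\mathcal C^*$.*

*Proof.* Lemmas 5 and 6 do not use Assumption 3. Apply them to the tangent system itself, with $H=1$ and a Poisson process of intensity $L^\gamma$ in its unit ball. The truncated assignment has expected cost $O(L^{\gamma-1})$. Dilating by $L$ gives $E_L(q,1)\le C$ for $s=e_0$. By Lemma 3, $\sigma_q(e_0)\le C$. This bound is uniform over compact families of systems, as in Lemma 2.

Now let $s\in\partial\mathcal C^*$. Choose $u_1\in U$ with $\langle s,(1,u_1)\rangle=0$. By Assumption 1, $v_1=h_{u_1}(q)$ is nonzero. Complete it to a basis $v_1,\dots,v_k$ of $D_q$ consisting of available velocities.

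On the tangent group, consider the system whose velocity set is the simplex with vertices $v_1,\theta v_2,\dots,\theta v_k$, where $0<\theta<1$. After a change of time, a leg of duration $T$ of this system is a leg of the tangent system with $s$-cost at most $C\theta T$.

Use these vertices as a basis of the first layer of the Lie algebra. For the second layer, choose a basis of maximal determinant among their brackets. By Cramer's rule, the structure constants are bounded by $1$, and they contain an identity minor. In the corresponding exponential coordinates, these systems therefore lie in one compact family for all $\theta$.

The determinant of the full basis is at least $c\theta^{(k-1)+2(N-k)}=c\theta^{\gamma-1}$. So our Poisson process has intensity at least $c\theta^{\gamma-1}$ in the new coordinates. By the first paragraph, it has a cover with mean duration at most $C\theta^{-(\gamma-1)/\gamma}$ per point. Hence $\sigma_q(s)\le C\theta^{1/\gamma}$. Let $\theta\to0$. ∎

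### C. The sharp local bound

Fix a smooth, compactly supported $\chi\ge0$ with $\int\chi=1$. For a scale $\ell$, put $\chi_p(x)=\chi(\Delta_{p,\ell}^{-1}(x-p))$.

**Lemma 8.** *Fix an ergodic cover at $q$ with load $w$, and fix $\theta,\theta'>0$. For all large $L$, there is a Borel family $\mathcal G$ of finite subsets of $\operatorname{supp}\chi$, of probability at least $1-\theta'$ at Poisson intensity $L^\gamma$, with the following property. If $(p,\ell)$ is close enough to $(q,0)$, and $P$ is the image of a member of $\mathcal G$ under the chart $(p,\ell)$, then every potential satisfies*
$$(\ell/L)^{\gamma-1}\sum_{x\in P}\chi_p(x)\,\omega_\varphi(x)\le\int\chi_p\,d\langle w,S\varphi\rangle+\theta\,\nu(B(p,C\ell)). \tag{5}$$

*Proof.* Work in the chart $(p,\ell)$. Choose a ball $B=B(p,C_1\ell)$ that contains the $\ell$-neighborhood of $\operatorname{supp}\chi_p$. Let $H=\ell^{-1}\operatorname{osc}_B\varphi$, and let $\psi$ be $(\varphi-\inf_B\varphi)/\ell$ truncated to $[0,H]$. Then $\psi$ is a potential of the rescaled system. Put $V=\ell^{-\gamma}\nu(B(p,C\ell))$. By Lemma 2, $1+H\le CV$.

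Dilate the cover by $1/L$. Write $T_x$ and $w_x$ for the duration and load of the leg from $x$ to $x^+$. Finitely many legs start in $\operatorname{supp}\chi$, and almost surely Lemma 1(2) applies to each of them. So for fixed $L$, with probability tending to one as the allowed neighborhood of $(q,0)$ shrinks, all these legs satisfy
$$\psi^*(x^+)\le\psi_*(x)+T_x+L^{-2}.$$
Multiply by $\chi(x)$ and sum. Since $x\mapsto x^+$ is a bijection,
$$\sum_x\chi(x)\omega_\psi(x)\le\sum_x\chi(x)(T_x+L^{-2})+\sum_x\psi^*(x^+)\big(\chi(x^+)-\chi(x)\big). \tag{6}$$

Write $\hat h\chi=(\hat h_0\chi,\dots,\hat h_m\chi)$. Integration along a leg gives
$$\chi(x^+)-\chi(x)=\langle w_x,\hat h\chi(x^+)\rangle+O(\min(T_x,T_x^2)).$$
Only legs with an end in $\operatorname{supp}\chi$ contribute. Because the group is unimodular, legs have the same intensity and mark distribution whether counted by initial or by final point. The cover has finite mean duration, so the errors have expected sum $o(L^{\gamma-1})$.

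Partition a neighborhood of $\operatorname{supp}\chi$ into finitely many cells $Q$, of diameter $O(\delta)$ and volume $\asymp\delta^\gamma$ in the tangent group. The mean ergodic theorem gives, in probability as $L\to\infty$,
$$L^{1-\gamma}\sum_{x^+\in Q}w_x\to w\operatorname{Vol}Q,\qquad L^{1-\gamma}\sum_x\chi(x)(T_x+L^{-2})\to w_0 .$$
These statements do not involve $\psi$. On the other hand, Lemma 2 shows that every potential satisfies
$$\sum_Q\operatorname{Vol}(Q)\operatorname{osc}_{Q^{[\delta]}}\psi\le C\delta V.$$

Replace $\psi^*\hat h\chi$ by a constant on each cell. For large $L$, outside an event of arbitrarily small probability, (6) gives for all potentials
$$L^{1-\gamma}\sum_x\chi(x)\omega_\psi(x)\le w_0+\int\psi\,\langle w,\hat h\chi\rangle\,dz+C\delta V .$$

Finally, $\operatorname{div}(\chi h_i^{p,\ell})\to\hat h_i\chi$ uniformly as $(p,\ell)\to(q,0)$. After an integration by parts, the first two terms on the right equal $\ell^{-\gamma}\int\chi_p\,d\langle w,S\varphi\rangle+o(1)V$. Choosing $\delta$ small proves (5). Take $\mathcal G$ to consist of the point sets in $\operatorname{supp}\chi$ for which the events used above have positive joint conditional probability. ∎

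### D. The global bound

Pass to a subsequence on which $\kappa_n\to\kappa$ weakly and $\varphi_n\to\varphi$ weak-* in $L^\infty$. By Mazur's lemma, convex combinations of the $\varphi_n$ converge to $\varphi$ almost everywhere. Their pointwise upper limit is a potential, so we may take $\varphi$ to be one. Also $S\varphi_n\to S\varphi$ and $\nu_n\to\nu$ vaguely.

**Proposition 9.** *Along a typical sequence, $\kappa(\mathcal Q)\le\mathcal D_f(\varphi)$.*

*Proof.* Fix $q\in\Omega$, a number $\lambda>f(q)$, and an ergodic cover at $q$ with load $w$. We claim that for each $\theta>0$ there are a neighborhood $O$ of $q$ and an event holding wvhp which ensure
$$\kappa\le\lambda^\alpha\langle w,S\varphi\rangle+\theta\nu\qquad\text{on }O. \tag{7}$$
It suffices to prove this with $C\theta$ in place of $\theta$, where $C$ does not depend on $\theta$.

*Good and bad locations.* With very high probability, the targets near $q$ can be coupled to lie in a Poisson process of intensity $\lambda n$. Apply Lemma 8 with $\theta'$ small and $L\ge1/\theta$, and put $\ell=L(\lambda n)^{-1/\gamma}$. Call a center $p\in O$ *good* if the Poisson points in $\operatorname{supp}\chi_p$, read in the chart $(p,\ell)$, form a member of $\mathcal G$.

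Take a maximal $\ell$-separated set $Z\subset\overline\Omega$. Call $z\in Z$ *bad* if the centers $p\in O$ that are not good, and for which $\operatorname{supp}\chi_p$ meets $B(z,\ell)$, have total volume above $\theta\ell^\gamma$. This has probability at most $C\theta'/\theta$. It depends only on the Poisson points in $B(z,C\ell)$.

The indicators $W_z$ of badness therefore split into a bounded number of families of independent variables. If $\theta'$ is small enough, Hölder's inequality gives the hypothesis of Lemma 6 with $t=1/\theta$. Our event is that the coupling succeeds and the conclusion of that lemma holds.

*Targets in good locations.* Let $\zeta\in C_c(O)$ have values in $[0,1]$ and support $K$. Let $A_n$ be the part of $K$ within distance $\ell$ of a bad point.

For $p=x+\Delta_{x,\ell}z$, the vector $\Delta_{p,\ell}^{-1}(x-p)$ tends to the group inverse of $z$. Hence $\ell^{-\gamma}\int\chi_p(x)\,dp\to1$ uniformly in $x$. Multiply (5) by $\ell^{-\gamma}\zeta(p)$ and integrate over good centers. The right side is nonnegative, so its integral may be extended to all centers. We obtain
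$$(1-C\theta)\int_{K\setminus A_n}\zeta\,d\kappa_n\le\lambda^\alpha\int\zeta\,d\langle w,S\varphi\rangle+C\theta\nu(K)+o(1).$$

*Targets in bad locations.* By (4) with $R=\ell$,
$$\kappa_n(A_n)\le C\nu_n(A_n^{[C\ell]})+C\theta\nu(K)+o(1).$$
The second inequality of Lemma 2, followed by Lemma 6 at scale $\ell$, gives
$$\nu_n(A_n^{[C\ell]})\le C\ell^{\gamma-1}\sum_{z\in Z\cap K^{[\ell]}}W_z\big(\ell+\operatorname{osc}_{B(z,C\ell)}\varphi_n\big)\le C\theta\nu(K)+o(1).$$
Also $\kappa_n(K)\le C\nu(K)+o(1)$ by (4). Combine these bounds, and let $\zeta$ decrease to the indicator of a compact set with its support shrinking to that set. This proves (7).

*Optimizing over covers.* For rational $\bar w$ and $\theta>0$, consider all $q$ admitting $\lambda$ and $w$ as above with $|\lambda^\alpha w-\bar w|<\theta$. Countably many of the neighborhoods $O$ cover this set, and we list their events. On their union, $\kappa\le\langle\bar w,S\varphi\rangle+C\theta\nu$, with $C$ depending only on $U$. Taking the infimum over $\bar w$ and $\theta$ gives
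$$\frac{d\kappa}{d\nu}(q)\le f(q)^\alpha\sigma_q(s_\varphi(q))\qquad\text{for }\nu\text{-almost every }q\in\Omega.\qquad∎$$

## VII. Matching the Bounds

### A. Flows dominate potentials

It remains to compare $\mathcal D_f(\varphi)$ with the mass of a flow. For smooth $\varphi$ this is an integration by parts. In general $\varphi$ has jumps, and a flow may run along them. We show that this causes no trouble where $\sigma_q(s_\varphi(q))>0$.

Call $y$ a *crossing point* of $\varphi$ if every trajectory with $\xi(0)=y$ satisfies $\omega_\varphi(\xi(t))\to0$ as $t\to0$ with $t\ne0$.

**Lemma 10.** *For any potential, $\nu$-almost every $y\in\Omega$ at which $s_\varphi(y)$ is interior to $\mathcal C^*$ is a crossing point.*

*Proof.* For an integer $j$, put $U'=(1+1/j)U$. Let $A$ be the set where $\langle s_\varphi,(1,u)\rangle\ge0$ for all $u\in U'$. It suffices to treat each such $A$.

By Lemma 2, $\nu(B(y,r))\le Cr^{\gamma-1}$, so $\nu\ll\mathcal H^{\gamma-1}$ on $\Omega$. A Radon measure that vanishes on a Borel set has zero $(\gamma-1)$-dimensional density at $\mathcal H^{\gamma-1}$-almost every point of that set [15, 2.10.19]. Hence, for $\nu$-almost every $y\in A\cap\Omega$,
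$$\nu(B(y,r)\setminus A)=o(r^{\gamma-1}). \tag{8}$$

Fix such a point, a trajectory with $\xi(0)=y$, and a sequence $r\downarrow0$. Pass to a subsequence on which $\varphi_r(z)=\varphi(y+\Delta_{y,r}z)$ converges weak-* to some $\psi$. We may also assume that $\xi(r)$, read in the chart $(y,r)$, converges to the endpoint $z_1$ of a leg of the tangent system.

Clearly $\psi\ge\varphi_*(y)$. Robust legs give equality almost everywhere on $I$. By (8), $\hat h_u\psi\le0$ for every $u\in U'$. The flows of these fields are right translations. So for each $z'$ in the set $\mathcal R'$ reachable with controls in $U'$, we have $\psi(z\cdot z')\le\psi(z)$ for almost every $z$.

Lemma 1(3), applied with $U'$, shows that $z_1$ is interior to $\mathcal R'$. Thus $z_1\in I\cdot z'$ for some $z'\in\mathcal R'$, and $\psi=\varphi_*(y)$ almost everywhere near $z_1$.

Choose a short robust leg that starts in this neighborhood and ends at $z_1$. It bounds the supremum of $\varphi_r$ near $z_1$ by an average of $\varphi_r$ near its starting point, plus $O(r)$. That average tends to $\varphi_*(y)$. Hence $\omega_\varphi(\xi(r))\to0$.

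For negative times, apply the same argument to $-\varphi$ and the reversed system. ∎

**Proposition 11.** *If a flow $\mu$ serves $f$, then $\mathcal D_f(\varphi)\le\mu_0(\mathcal Q)$ for every potential $\varphi$.*

*Proof.* Let $K\subset\Omega$ be a compact set of crossing points at which $s_\varphi$ is interior. By Lemmas 7 and 10, it suffices to bound the integral over $K$.

Let $J_\eta\ge0$ be an even Euclidean mollifier of radius $\eta$. For each field $h=h_i$,
$$h(\varphi*J_\eta)(q)-\big((h\varphi)*J_\eta\big)(q)=\int\varphi(y)\Big[(h(q)-h(y))\cdot\nabla J_\eta(q-y)+\operatorname{div}h(y)\,J_\eta(q-y)\Big]dy .$$
The kernel has integral zero and bounded $L^1$ norm. This commutator is therefore at most a constant times the oscillation of $\varphi$ on the Euclidean $\eta$-ball about $q$.

*One trajectory.* Let $\xi$ be a trajectory on $[0,T]$ with control $u$. Put
$$a_\eta(t)=\big\langle(1,u(t)),\,(S\varphi*J_\eta)(\xi(t))\big\rangle\ge0 .$$
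Let $E_\eta$ be the set of times at which $\xi$ is within Euclidean distance $\eta$ of $K$. We claim that
$$\limsup_{\eta\to0}\int_{E_\eta}a_\eta\,dt\le T+3\operatorname{osc}\varphi. \tag{9}$$

The function $G(t)=t-\varphi(\xi(t))$ is nondecreasing. The function $G_\eta(t)=t-(\varphi*J_\eta)(\xi(t))$ has derivative $a_\eta+e_\eta$, where $e_\eta$ is uniformly bounded and $\limsup|e_\eta|\le C\omega_\varphi\circ\xi$. In particular, $\int a_\eta$ is bounded uniformly in $\eta$ and $\xi$.

Pass to a subsequence on which $G_\eta\to\tilde G$ pointwise, $e_\eta\to e$ weak-*, and $a_\eta dt$ converges to a measure $a$. Then $a=d\tilde G-e\,dt$ on $(0,T)$, and $|\tilde G-G|\le\omega_\varphi\circ\xi$.

Let $E=\xi^{-1}(K)$. At each time in $E\cap(0,T)$, both one-sided limits of $\tilde G-G$ vanish. The derivative of a function of bounded variation gives no mass to such a set [16, Proposition 3.92]. Also $\omega_\varphi\circ\xi$ vanishes at all but countably many times in $E$, so $e=0$ almost everywhere on $E$. Thus
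$$a(E\cap(0,T))=dG(E\cap(0,T))\le T+\operatorname{osc}\varphi .$$
The atoms of $a$ at $0$ and $T$ are each at most $\operatorname{osc}\varphi$. Since the closed sets $E_\eta$ decrease to $E$, this proves (9).

*Averaging over trajectories.* Write $\mu=(1,u(q))\mu_0$ with $u(q)\in U$. Then $\mu_0$ is a stationary solution of the continuity equation for the bounded Borel field $h_{u(q)}(q)$. By the superposition principle [17, Theorem 8.2.1], there is a measure on integral curves over $[0,T]$ whose marginal at every time is $\mu_0$. Integrating (9) against it gives
$$\limsup_{\eta\to0}\int_K\langle s_\varphi,\,\mu*J_\eta\rangle\,d\nu\le\Big(1+\frac{3\operatorname{osc}\varphi}{T}\Big)\mu_0(\mathcal Q).$$

The flow $\mu$ serves $f$, and $f^\alpha\sigma_q(s)$ is lower semicontinuous in $q$. So at every $q\in K$, the lower limit of the integrand is at least $f(q)^\alpha\sigma_q(s_\varphi(q))$. Apply Fatou's lemma and let $T\to\infty$. ∎

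### B. Proof of Theorem 1

*The assignment.* Almost every sequence of targets is typical. Along any subsequence of a typical sequence, extract limits $\mu,\kappa,\varphi$ as above. Propositions 4, 9 and 11 give
$$\mu_0(\mathcal Q)=\lim n^{-\alpha}\mathrm{AP}_n\le\kappa(\mathcal Q)\le\mathcal D_f(\varphi)\le\inf_{\mu'\text{ serving }f}\mu'_0(\mathcal Q)\le\mu_0(\mathcal Q).$$
So both extrema in the theorem are attained and equal, and $n^{-\alpha}\mathrm{AP}_n\to\Lambda(f)<\infty$. Each leg of a cover must travel at least the distance to the nearest other Poisson point. Hence $\sigma_q(e_0)>0$ and $\Lambda(f)>0$.

*Joining the cycles.* Every cycle of the assignment lasts at least $c_0$, so there are $O(n^\alpha)$ cycles. Fix a large integer $R$. Set aside the $O(n^\alpha/R)$ cycles that last longer than $R$.

From the others, repeatedly remove groups of $R$ cycles that are all met by one trajectory of duration at most $1$ with endpoints in $\Omega$. There are $O(n^\alpha/R)$ groups. We claim that only $o(n^\alpha)$ cycles remain.

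Let $\mu'$ be a subsequential limit of the part of $\mu^n$ coming from the remaining cycles. Suppose that $\operatorname{supp}\mu'_0\cap\Omega$ has positive volume, and let $q$ be a density point of this set. Pick $z\in I$ in the tangent system at $q$. The points $z,z^2,\dots,z^R$ are joined consecutively by robust legs.

For small $r$, the chart $(q,r)$ therefore provides open sets $V_1,\dots,V_R\subset\Omega$ with two properties:

- Each $V_j$ meets $\operatorname{supp}\mu'_0$.
- Any choice of one point from each $V_j$ lies on a trajectory of duration at most $1$.

Since $\mu'_0(V_j)>0$ and each remaining cycle lasts at most $R$, the number of remaining cycles meeting $V_j$ tends to infinity. We could then remove another group, which is a contradiction.

So $\mu'$ is singular on $\Omega$, and $\mu-\mu'$ is still a flow serving $f$. The minimality of $\mu$ forces $\mu'=0$, which proves the claim.

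Now follow the trajectory of each group, going once around each of its cycles when that cycle is met. Join the groups and all other cycles by legs of duration at most $C_0$. This gives
$$\mathrm{AP}_n-C_0\le\mathrm{TSP}_n\le\mathrm{AP}_n+O(n^\alpha/R)+o(n^\alpha).$$
Since $R$ is arbitrary, $n^{-\alpha}\mathrm{TSP}_n\to\Lambda(f)$ along every typical sequence.

*The probability bound.* Fix $\delta>0$. For large $n$, finitely many of the listed events already force $|n^{-\alpha}\mathrm{TSP}_n-\Lambda(f)|\le\delta$. Otherwise a diagonal choice would produce a typical sequence violating the convergence just proved. So the bound holds wvhp. Almost sure convergence follows from the Borel–Cantelli lemma, and convergence in mean from $\mathrm{TSP}_n\le C_0n$. ∎

## VIII. Single-Input Systems

*Proof of Theorem 2.* Assumptions 1 and 2 hold by independence. Put $h_\pm=h_0\pm h_1$ and $s_\pm=\langle s,(1,\pm1)\rangle$. Write loads as $w=w_+(1,1)+w_-(1,-1)$.

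By Lemma 1(2) and compactness of controls, $g(q)$ is the volume reachable within time $1$ in the tangent system at $q$. For each $N$, all the tangent systems are isomorphic. They live on $\mathbb R^2$ when $N=2$ and on the Heisenberg group when $N=3$. An isomorphism between two of them scales volume by the ratio of their agilities. Therefore $g(q)^{1/\gamma}\sigma_q(s)$ depends only on $N$ and $s$.

The automorphism $\hat h_+\mapsto t\hat h_+$, $\hat h_-\mapsto t^{-1}\hat h_-$ preserves volume. After a change of time, it sends a cover with load $(w_+,w_-)$ to a cover with load $(tw_+,w_-/t)$. With homogeneity, this gives
$$\sigma_q(s)=\beta_N\,g(q)^{-1/\gamma}\sqrt{s_+s_-},\qquad 0<\beta_N<\infty .$$

A load $r(1,u)$ has $w_\pm=r(1\pm u)/2$. The infimum over $s$ of $\langle s,w\rangle/\sqrt{s_+s_-}$ is then $2\sqrt{w_+w_-}=r\sqrt{1-u^2}$. So the flow $\beta_N(1,u)\rho$ serves $f$ exactly when the constraint in Theorem 2 holds.

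To compute $\beta_2$, take $h_\pm$ to be the coordinate vectors of the plane, so that $g=1/2$. A cover is then a stationary family of increasing paths through all the Poisson points.

In expectation, $L(w_++w_-)$ of these paths enter $[0,L]^2$. Each contains at most one point of any decreasing sequence. The longest decreasing sequence of Poisson points in the square has expected length $(2+o(1))L$ [18]. Hence $w_++w_-\ge2$.

Conversely, the space-time paths of the stationary Hammersley process of density one [19], reflected in an axis, form a cover. They have unit horizontal length and unit vertical length per unit area, so $w_+=w_-=1$. Thus $\sigma(e_0)=2$, and $\beta_2=2\sqrt{g}=\sqrt2$. ∎

## IX. Conclusion

Under Assumptions 1–3, and for full-configuration targets with a continuous, compactly supported density, the optimal tour time is $(\Lambda(f)+o(1))\,n^{1-1/\gamma}$. The tangent system determines how much flow is needed to collect the targets at each point. The divergence constraint accounts for the cost of bringing the vehicle back.

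### A. Future work

Three cases remain outside the theorem.

- **Partial configurations.** For the Dubins car with free headings, legs cannot be recombined at a target, so the assignment relaxation used here is not available.
- **Higher step.** Lemma 1(3) can fail in step three or more, and our proof that the two bounds agree depends on it.
- **Vehicles that can stop.** If the vehicle can stop in part of the target region, the assignment may contain many short cycles, and joining them need not be cheap.

The value of $\beta_3$ is also open.
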